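# The Shape of the Perturbation Ball Determines Robust Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can lose robust test performance while its training loss stays small. Stability analysis attributes this to the nonsmoothness of the adversarial loss, through an error term that does not decay with the sample size and has the same form for every $\ell_p$ attack. We determine which threat models really produce such a term. For SGD on smooth convex losses and for every norm, we prove upper and lower bounds on the robust excess risk that are governed by one quantity: the length of the longest nearly flat chord of the perturbation ball. It follows that a norm avoids the term at all small radii $\epsilon$ if and only if it is 2-uniformly convex. For $\ell_2$ attacks there is a sharp threshold at $\epsilon=G/M$, where $G$ is a lower bound on the input gradient at adversarial examples and $M$ bounds the input curvature. For $\ell_1$ and $\ell_\infty$ attacks the term is present at every radius, and it grows as $\epsilon^2T$ with the number of steps $T$. For $2<p<\infty$ it grows as $\epsilon^{2(p-1)/(p-2)}T$. The main difficulty is the lower bound, because a flat chord offers the adversary only two points. We show that two points suffice: adding a single hinge to a smooth convex loss can make SGD overfit at the worst possible rate.

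## 1 Introduction

In adversarial training, the robust test error often rises after some epoch while the robust training error does not. This is known as robust overfitting (Rice et al., 2020). Its severity varies with the radius and with the norm of the attack. A theory of the phenomenon should say how these two choices matter.

Uniform stability gives one approach. For a convex, $L$-Lipschitz and smooth loss, $T$ steps of SGD with step size $\alpha$ on $n$ examples have generalization gap $\mathcal O(L^2\alpha T/n)$ (Hardt et al., 2016). The adversarial loss is a maximum of smooth functions and need not be smooth. Earlier work handles this in two ways.

The first is to assume that the inner problem is strongly concave, which restores smoothness (Sinha et al., 2018; Farnia and Ozdaglar, 2021). Classification losses rarely have this property.

The second is to pay for the nonsmoothness. Xiao et al. (2022) showed that the adversarial loss is $\eta$-approximately smooth with $\eta=2L_x\epsilon$, where $L_x$ measures how the parameter gradient depends on the input. They obtained an additional term $L\eta\alpha T$, independent of $n$, and proposed it as the cause of robust overfitting. Their lower bound concerns the distance between two runs on an abstract approximately smooth function. It does not show that the test risk rises for an adversarial loss. Their analysis also sees the perturbation ball only through its diameter.

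We ask which threat models really cause an error that more data does not remove. The answer depends on the curvature of the ball. Let $M$ bound the curvature of the loss in the input, let $G\ge0$ be a lower bound on the input gradient at adversarial examples, and put $\kappa=\epsilon M/G$. For a norm $X$, let $\rho_X(\kappa)$ be the largest length $t$ of a chord of the unit ball whose midpoint lies within $\kappa t^2$ of the sphere. For $\beta$-smooth convex losses on a domain of radius $D$, and $1/(\beta\sqrt T)\le\alpha\le1/\beta$, averaged SGD with replacement satisfies

$$
\text{Excess Risk}\ \lesssim\ \overbrace{\beta\big(L_x\epsilon\,\rho_X(\kappa/2)\big)^2\alpha^2T}^{\text{due to the attack}}\ +\ \overbrace{\frac{L^2\alpha T}{n}+\frac{LD}{\sqrt n}+\frac{D^2}{\alpha T}+L^2\alpha}^{\text{as in standard training}} . \tag{1.1}
$$

For every norm, the first term is attained until it saturates, up to universal constants outside and inside $\rho_X$. Table 1 lists the consequences for $\ell_p$ attacks.

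**Table 1.** The additional term for $\ell_p$ attacks in input dimension at least two, for $G>0$.

| Norm | Critical radius | Term at small radii, divided by $\beta L_x^2\alpha^2T$ |
|---|---|---|
| $\ell_1$, $\ell_\infty$ | $0$ | $\Theta(\epsilon^2)$ |
| $\ell_p$, $2<p<\infty$ | $0$ | $\Theta_p\big(\epsilon^2(\epsilon M/G)^{2/(p-2)}\big)$ |
| $\ell_2$ | exactly $G/M$ | $0$ |
| $\ell_p$, $1<p<2$ | $\Theta((p-1)G/M)$ | $0$ |

Our contributions are the following.

- **Main results.** For every norm we give upper and lower bounds on the robust excess risk in terms of $\rho_X$ (Theorems 5.1 and 5.2). On the lower-bound instance, the robust training risk stays near its minimum and standard training never overfits.
- **Classification.** We characterize the norms that are safe at small radii and find the exact threshold for $\ell_2$ (Theorem 6.1).
- **Remedies.** Rounding the ball repairs $\ell_1$ attacks at a logarithmic cost, but it cannot repair $\ell_\infty$ attacks in high dimension (Corollary 6.2).
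- **Technical contribution.** One hinge per example suffices to make SGD overfit on an otherwise smooth convex problem, in dimension at most $n$ and for arbitrarily large $T$ (Theorem 5.3).

Sec. 2 reviews related work and Sec. 3 fixes the setting. Sec. 4 relates the geometry of the ball to stability. Sec. 5 states the bounds, and Sec. 6 applies them to threat models. All proofs are in Appendix A.

## 2 Related Work

**Smoothness of the Adversarial Loss.** Liu et al. (2020) bounded the jumps of the adversarial gradient by $2L_x\epsilon$. Kanai et al. (2021) are closest to our question. They showed that $\ell_\infty$ constraints create more nonsmoothness than $\ell_2$ constraints for linear classifiers, and they proved local smoothness near nondegenerate $\ell_2$ attacks. Xing et al. (2021b) made a related comparison for linear regression. These works do not characterize the excess risk of SGD in terms of the norm. In optimization, it is a classical idea that a curved feasible set and a nonvanishing gradient can replace strong convexity (Levitin and Polyak, 1966; Kerdreux et al., 2021). Our upper bound applies that idea to the inner problem.

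**Uniform Stability.** Bassily et al. (2020) proved that the argument stability of SGD on nonsmooth convex losses is of order $L\alpha\sqrt T+L\alpha T/n$. Xing et al. (2021a) applied this to adversarial training. Later work gave data-dependent bounds (Wang et al., 2024) and stable variants of the algorithm (Xiao et al., 2024). We use the squared-distance recursion of Bassily et al., a self-bounding argument in the style of Lei and Ying (2020), and the Bregman decomposition of Carmon et al. (2024).

**Lower Bounds on the Risk.** Feldman (2016) used codes to build convex losses with bad empirical minimizers. Amir et al. (2021), Schliserman et al. (2024) and Livni (2024) steered gradient descent to bad minimizers by recording the sample in the iterate; see also Burla and Livni (2026). Vansover-Hager et al. (2025) did so for multi-pass SGD and obtained excess risk $\Omega(\alpha\sqrt T)$. We borrow both the code and the recording idea. The steering in these works uses maxima of many affine functions, which a given threat model may be unable to express. Our steering mechanism needs only one kink per example. Hinge losses were used as logic gates, for a different purpose, by Chatziafratis et al. (2019).

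## 3 Preliminaries of Stability

An example $z=(x,y)$ consists of an input $x\in\mathbb R^k$ and a label $y$. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. To avoid questions of measurability we let $\mathcal D$ have finite support; no bound depends on its size. For a loss $h$, put
$$R_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,h(\theta,z),\qquad R_S(\theta)=\frac1n\sum_{i=1}^nh(\theta,z_i).$$
The norm $\|\cdot\|$ on parameters is Euclidean, and $W=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$.

**Risk Decomposition.** Let $\theta^*$ minimize $R_{\mathcal D}$ over $W$. For an output $\hat\theta$, define
$$\mathcal E_{gen}=\mathbb E[R_{\mathcal D}(\hat\theta)-R_S(\hat\theta)],\qquad \mathcal E_{opt}=\mathbb E[R_S(\hat\theta)-R_S(\theta^*)].$$
Their sum is the excess risk $\mathcal E_{exc}=\mathbb E R_{\mathcal D}(\hat\theta)-R_{\mathcal D}(\theta^*)$.

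Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. If $h$ is $L$-Lipschitz in $\theta$, the usual exchange argument (Hardt et al., 2016) gives
$$|\mathcal E_{gen}|\le\frac Ln\sum_{i=1}^n\mathbb E\|\hat\theta(S)-\hat\theta(S^{(i)})\| .\tag{3.1}$$

## 4 Stability of Adversarial Training

**Adversarial Loss.** Let $\|\cdot\|_X$ be any norm on $\mathbb R^k$, with dual norm $\|\cdot\|_*$. Given a standard loss $g$, define
$$h(\theta,z)=\max_{\|x'-x\|_X\le\epsilon}g(\theta,x',y).$$
We call a maximizer an *attack* at $(\theta,z)$. Our first assumption is that of Xiao et al. (2022).

**Assumption 4.1.** The function $g(\cdot,x,y)$ is $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, and
$$\|\nabla_\theta g(\theta,x_1,y)-\nabla_\theta g(\theta,x_2,y)\|\le L_x\|x_1-x_2\|_X .$$

**Assumption 4.2.** For some $M\ge L_x^2/\beta$ and $G\ge0$,
$$\|\nabla_xg(\theta,x_1,y)-\nabla_xg(\theta,x_2,y)\|_*\le M\|x_1-x_2\|_X .$$
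Moreover, $\|\nabla_xg(\theta,x',y)\|_*\ge G$ for every attack $x'$ at every $(\theta,z)\in W\times\operatorname{supp}\mathcal D$.

No concavity in $x$ is assumed. The condition $M\ge L_x^2/\beta$ can always be met by enlarging $M$. A positive $G$ says that attacks use their whole budget and would gain at rate at least $G$ from a larger one. We write $\kappa=\epsilon M/G$, with $\kappa=\infty$ when $G=0$.

**Algorithms.** Adversarial training starts at $\theta^0=0$ and iterates
$$\theta^{t+1}=\Pi_W\big(\theta^t-\alpha\nabla_\theta g(\theta^t,x'_t,y_{i_t})\big),$$
where $x_t'$ is an attack at $(\theta^t,z_{i_t})$ chosen by any fixed rule. Standard training uses $x_{i_t}$ in place of $x'_t$.

The indices $i_t$ are independent of $S$. They are either drawn uniformly *with replacement*, or they follow a *permutation* in each epoch. The output $\hat\theta$ is either $\theta^T$ or the average $\bar\theta=\frac1T\sum_{t<T}\theta^t$. For convex losses and sampling with replacement (Nemirovski et al., 2009),
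$$\mathcal E_{opt}(\bar\theta)\le \frac{D^2}{2\alpha T}+\frac{L^2\alpha}{2}.\tag{4.1}$$

### 4.1 Basic Properties of Flat Chords

**Definition 4.1.** Two points $x_1,x_2$ of the unit ball of $X$ form a *$\kappa$-flat chord* if
$$1-\Big\|\frac{x_1+x_2}2\Big\|_X\le\kappa\|x_1-x_2\|_X^2 .$$
Let $\rho_X(\kappa)\in[0,2]$ be the largest length $\|x_1-x_2\|_X$ of such a chord, with $\rho_X(\infty)=2$.

Recall the modulus of convexity
$$\delta_X(t)=\min\Big\{1-\Big\|\frac{x_1+x_2}2\Big\|_X:\ \|x_1\|_X,\|x_2\|_X\le1,\ \|x_1-x_2\|_X\ge t\Big\}.$$
Then $\rho_X(\kappa)=\max\{t\in[0,2]:\delta_X(t)\le\kappa t^2\}$. We set
$$r=\epsilon\,\rho_X(\kappa/2),\qquad \eta_+=L_xr .$$
The quantity $\eta_+$ replaces the constant $2L_x\epsilon$ of Xiao et al. (2022). It is never larger, and it can be zero.

**Lemma 4.1.** Let Assumptions 4.1 and 4.2 hold. Fix $z\in\operatorname{supp}\mathcal D$ and omit it from the notation. Let $\theta_1,\theta_2\in W$, let $x_2$ be an attack at $\theta_2$, and put $s_2=\nabla_\theta g(\theta_2,x_2)$.

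1. *(Growth.)* Every $x_1$ in the perturbation ball satisfies
$$h(\theta_2)-g(\theta_2,x_1)\ge\frac M2\big[\|x_1-x_2\|_X^2-r^2\big]_+ .$$
2. *(Approximate co-coercivity.)* If $g$ is convex in $\theta$, then every $s_1\in\partial h(\theta_1)$ satisfies
$$\|s_1-s_2\|^2\le4\beta\big[h(\theta_2)-h(\theta_1)-\langle s_1,\theta_2-\theta_1\rangle\big]+2\eta_+^2 .$$
3. *(Stability.)* Suppose also that $\alpha\le1/\beta$, and let $N_i=\#\{t<T:i_t=i\}$. Runs on $S$ and $S^{(i)}$ with the same indices satisfy
$$\|\hat\theta(S)-\hat\theta(S^{(i)})\|\le\eta_+\alpha\sqrt{2T}+2L\alpha N_i .$$

If $X=\ell_2$ and $\kappa<1$, parts 2 and 3 also hold with $\eta_+$ replaced by $0$ and $\beta$ replaced by $\beta/(1-\kappa)$.

## 5 Generalization and Excess Risk Bounds

### 5.1 Convex Optimization

**Theorem 5.1 (Upper bound).** Let $g$ be convex in $\theta$ and satisfy Assumptions 4.1 and 4.2. Let $\alpha\le1/\beta$ and $\Delta_+=\min\{D,\eta_+\alpha\sqrt T\}$. Then
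$$|\mathcal E_{gen}|\le L\eta_+\alpha\sqrt{2T}+\frac{2L^2\alpha T}n,$$
$$\mathcal E_{exc}\le16\min\{L\Delta_+,\ \beta\Delta_+^2+\eta_+\Delta_+\}+2\mathcal E_{opt}+\frac{4LD}{\sqrt n}+\frac{8L^2\alpha T}n .$$
If $X=\ell_2$, $\kappa<1$ and $\alpha\le(1-\kappa)/\beta$, both bounds hold with $\eta_+=\Delta_+=0$.

**Remark.** When $\alpha\beta\sqrt T\ge1$, the first term of the excess risk bound is at most $32\beta\eta_+^2\alpha^2T$. Together with (4.1), this gives (1.1).

### 5.2 Lower Bounds and Further Discussion

Let $N=n$ for permutations and $N=\lceil2n\ln n\rceil$ for sampling with replacement. Define
$$\eta_-=L_x\epsilon\max\Big\{\rho_X(\kappa/1024),\ \sqrt{[1-1/\kappa]_+}\Big\},\qquad\Delta_-=\min\{D,\eta_-\alpha\sqrt T\}.$$
The letter $c$ denotes a positive universal constant.

**Theorem 5.2 (Lower bound).** Fix any norm $X$ on $\mathbb R^k$, any $G\ge0$, and any positive $L,\beta,L_x,M,\epsilon,D,\zeta$ with $M\ge L_x^2/\beta$ and $L_x\epsilon\le L$. Let $\alpha\le1/\beta$, $n\ge2^{18}$ and $T\ge8N$. There are a distribution and a loss, convex in $\theta\in\mathbb R^d$ with $d\le n$ and satisfying Assumptions 4.1 and 4.2, with the following properties for every choice among tied attacks.

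1. Both $\theta^T$ and $\bar\theta$ satisfy $\mathcal E_{exc}\ge c\min\{L\Delta_-,\ \beta\Delta_-^2\}$.
2. The robust excess risk of $\theta^t$ is at most $\zeta$ for $t\le N$.
3. With probability at least $1-1/n$, $R_S(\theta^t)-\min_WR_S\le\alpha\eta_-^2$ for all $t$.
4. Standard training has standard excess risk at most $\zeta$ at all times.

On this instance the robust test risk is nearly optimal after the first pass and then rises, while the robust training risk stays near its minimum. The rise disappears when the attack is removed.

The proof has two parts. The first shows that a flat chord lets the adversary add a hinge to any smooth convex loss.

**Lemma 5.1 (Realization).** Take the constants of Theorem 5.2 and $0<\nu\le\eta_-/256$. Let each $F_y$ be convex, $\frac34L$-Lipschitz and $\frac34\beta$-smooth. Let each $\varphi_y$ be affine with $\|\nabla\varphi_y\|\le2$. There is a loss $g$, convex in $\theta$, that satisfies Assumptions 4.1 and 4.2 on the examples $z=(0,y)$ and for which
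$$h(\theta,z)=F_y(\theta)+\nu[\varphi_y(\theta)]_++\text{const}.$$

The second part shows that one hinge is enough.

**Theorem 5.3 (One hinge suffices).** Let $n\ge2^{18}$, $T\ge8N$ and $0<\Delta=\nu\alpha\sqrt T\le D$. There are a distribution of labels, and functions $F_y,\varphi_y$ as in Lemma 5.1 on $\mathbb R^d$ with $d\le n$, such that SGD on $F_y+\nu[\varphi_y]_+$ has
$$\mathcal E_{exc}\ge c\min\{L\Delta,\beta\Delta^2\}$$
for both outputs.

Each summand generalizes on its own: the smooth part by stability, and the hinge by uniform convergence for linear classes. Their sum does not.

In the construction, the smooth part writes a codeword of the sample into the weights at a negligible scale. The hinges then set the marked coordinates oscillating, and each oscillation advances a second coordinate slightly. This magnifies the codeword until it raises the loss on unseen examples.

**Table 2.** Terms that do not decay with $n$, for convex losses before saturation. The last row assumes $\alpha\beta\sqrt T\ge1$.

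| | Inner problem | Upper bound on the risk | Lower bound |
|---|---|---|---|
| Farnia and Ozdaglar (2021) | strongly concave | $0$ | none |
| Xing et al. (2021a) | nonconcave | $L^2\alpha\sqrt T$ | on stability |
| Xiao et al. (2022) | nonconcave | $LL_x\epsilon\alpha T$ | $\eta\alpha\sqrt T$, on stability |
| This paper | nonconcave, smooth, any norm | $\beta\eta_+^2\alpha^2T$ | $\beta\eta_-^2\alpha^2T$, on the risk |

**Comparison with Existing Lower Bounds.** The example of Xiao et al. (2022) is a maximum of $T+1$ affine functions in dimension at least $T$. The risk bound of Vansover-Hager et al. (2025) concerns general Lipschitz losses. Neither is tied to a threat model, and Theorem 5.1 shows that some threat models cannot produce such behavior. Theorem 5.2 holds for an adversarial loss under the prescribed norm and radius.

### 5.3 Non-convex Optimization and Local Attacks

The same quantity controls non-convex losses. It also controls attacks that find only a stationary point, such as a fixed point of projected gradient ascent.

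**Theorem 5.4.** Let Assumptions 4.1 and 4.2 hold, without convexity. Suppose each training step uses a point $x'$ of the perturbation ball such that $\|\nabla_xg(\theta,x',y)\|_*\ge G$ and $\langle\nabla_xg(\theta,x',y),x''-x'\rangle\le0$ for all $x''$ in the ball. Then, for any step sizes $\alpha_1,\dots,\alpha_T$,
$$|\mathcal E_{gen}|\le\frac L{2\beta}\Big(\eta_++\frac{2L}n\Big)\Big(\prod_{t=1}^T(1+2\beta\alpha_t)-1\Big).$$

For $\alpha_t=1/(2\beta t)$ the last factor equals $T$. When $\rho_X(\kappa/2)=0$, the bound is $\mathcal O(T/n)$, with no term that is independent of $n$.

## 6 Excess Risk across Threat Models

We now isolate the effect of the attack. Fix a norm, constants as in Theorem 5.2, and $\tau>0$. Choose $T_n$ with $n\ln n=o(T_n)$ and $T_n=o(n^2)$. Run averaged SGD with replacement at the usual step size $\alpha=\tau/\sqrt{T_n}$.

Let $\mathcal W_n$ be the supremum of $\mathcal E_{exc}$ over all dimensions, distributions and convex losses that satisfy Assumptions 4.1 and 4.2. We call the threat model *safe* if $\mathcal W_n\to0$, and *unsafe* if $\liminf\mathcal W_n>0$. Under this schedule, the worst-case excess risk of standard training tends to zero.

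Let $C_X=\inf_{0<t\le2}\delta_X(t)/t^2$. The norm is called 2-uniformly convex when $C_X>0$.

**Theorem 6.1 (Classification).** With $\Delta_\pm=\min\{D,\eta_\pm\tau\}$,
$$c\min\{L\Delta_-,\beta\Delta_-^2\}\le\liminf_n\mathcal W_n\le\limsup_n\mathcal W_n\le16\min\{L\Delta_+,\beta\Delta_+^2+\eta_+\Delta_+\}.$$
Moreover:

1. The threat model is safe if $\kappa<2C_X$ and unsafe if $\kappa>1024\,C_X$. For $G>0$, a norm is therefore safe at all sufficiently small radii if and only if it is 2-uniformly convex.
2. Every norm is unsafe if $\epsilon>G/M$. The $\ell_2$ norm is safe if $\epsilon<G/M$.

No norm has a larger critical radius than $\ell_2$.

**Corollary 6.1 ($\ell_p$ attacks).** Let $k\ge2$.

1. For $p\in\{1,\infty\}$, $\rho_X(\kappa)=2$ for all $\kappa$.
2. For $2<p<\infty$,
$$2\min\{1,(4\kappa)^{1/(p-2)}\}\le\rho_X(\kappa)\le2\min\{1,(4p\kappa)^{1/(p-2)}\}.$$
3. For $1<p\le2$, $C_X=(p-1)/8$.

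Combined with Theorems 5.1, 5.2 and 6.1, this gives Table 1.

**Early Stopping and Weight Averaging.** Take $L=\beta=L_x=M=G=D=1$ and $8N\le T\ll n/\alpha$. Under $\ell_1$ and $\ell_\infty$ attacks, the additional term reaches constant size at $T\asymp\alpha^{-2}\epsilon^{-2}$. For $2<p<\infty$ this happens at $T\asymp_p\alpha^{-2}\epsilon^{-2(p-1)/(p-2)}$. Under small $\ell_2$ attacks it does not happen. Theorem 5.2 covers $\bar\theta$, so weight averaging does not change these orders in the worst case.

**Rounding the Ball.** One may try to defend against an unsafe norm by training on a slightly larger and rounder ball.

**Corollary 6.2.** Let $k\ge3$, and measure $\kappa$ in the norm $X$ used for training.

1. The norm $X=\ell_{1+1/\ln k}$ satisfies $\|x\|_1/e\le\|x\|_X\le\|x\|_1$ and is safe for $\kappa<1/(4\ln k)$.
2. If $\|x\|_\infty/A\le\|x\|_X\le\|x\|_\infty$, then $\eta_-\ge2L_x\epsilon/A$ whenever $\kappa\ge256A^2\ln A/(k-1)$.

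In high dimension, every ball within a constant factor of the cube therefore overfits at the same worst-case rate as the cube.

## 7 Conclusion

**Limitations and Future Work.** Our results are worst-case statements, and we report no experiments. The lower-bound loss is designed for the given $n$, $\alpha$, $T$ and $\epsilon$, and we have not optimized its constants. Tightness is proved for convex losses, exact attacks, batch size one and constant step sizes with $\alpha\beta\sqrt T\ge1$. The rates for local attacks and for $M\ll L_x^2/\beta$ remain open. A safe threat model can still overfit through the standard term $L^2\alpha T/n$. It would be useful to measure $\epsilon M/G$ during network training and compare it with the onset of robust overfitting.

In the smooth convex model, the error that an attack adds to SGD is set by the nearly flat chords of its ball. Without such chords, adversarial training obeys the guarantees of standard training. A single such chord is enough for it to overfit.

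## Appendix A: Proofs

For $b,l>0$ we use the one-sided Huber function
$$\operatorname{Hub}_{b,l}(u)=\begin{cases}0,&u\le0,\\ bu^2/2,&0\le u\le l/b,\\ lu-l^2/(2b),&u\ge l/b.\end{cases}$$
It is convex, $l$-Lipschitz and $b$-smooth.

### A.1 Proof of Lemma 4.1

Translate the input so that the ball is centered at $0$, and write $\lambda=\|x_1-x_2\|_X$.

**Part 1.** The claim is trivial if $\lambda\le r$, which covers the case $G=0$. Otherwise $x_1/\epsilon$ and $x_2/\epsilon$ do not form a $(\kappa/2)$-flat chord. Their midpoint, rescaled to $\bar x=(x_1+x_2)/2$, therefore satisfies $\epsilon-\|\bar x\|_X\ge\kappa\lambda^2/(2\epsilon)$.

Let $\xi=\nabla_xg(\theta_2,x_2)$. First-order optimality of $x_2$ gives $\langle\xi,x_2\rangle=\epsilon\|\xi\|_*$. Hence
$$\langle\xi,x_2-x_1\rangle=2\langle\xi,x_2-\bar x\rangle\ge2G(\epsilon-\|\bar x\|_X)\ge M\lambda^2 .\tag{A.1}$$
By smoothness in $x$,
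$$g(\theta_2,x_1)\le h(\theta_2)-\langle\xi,x_2-x_1\rangle+\tfrac M2\lambda^2\le h(\theta_2)-\tfrac M2\lambda^2 .$$

**Part 2.** By Danskin's theorem, $\partial h(\theta_1)$ is the convex hull of the vectors $\nabla_\theta g(\theta_1,x_1)$ over attacks $x_1$ at $\theta_1$. The left side of the claim is convex in $s_1$ and the right side is affine in $s_1$. We may therefore take $s_1=\nabla_\theta g(\theta_1,x_1)$.

Let $A=\|\nabla_\theta g(\theta_2,x_1)-s_1\|$. Since $g(\cdot,x_1)$ is convex and $\beta$-smooth,
$$g(\theta_2,x_1)-h(\theta_1)-\langle s_1,\theta_2-\theta_1\rangle\ge A^2/(2\beta).$$
Add Part 1, multiply by $4\beta$, and use $\beta M\ge L_x^2$:
$$4\beta\big[h(\theta_2)-h(\theta_1)-\langle s_1,\theta_2-\theta_1\rangle\big]\ge2A^2+2L_x^2(\lambda^2-r^2).$$
The claim follows because $\|s_1-s_2\|^2\le(A+L_x\lambda)^2\le2A^2+2L_x^2\lambda^2$.

**Part 3.** Consider a step at which both runs use the same example, with iterates $\theta_1,\theta_2$ and gradients $s_1,s_2$. Apply Part 2 in both directions and average:
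$$\|s_1-s_2\|^2\le2\beta\langle s_1-s_2,\theta_1-\theta_2\rangle+2\eta_+^2 .$$
The inner product is nonnegative, $\alpha\beta\le1$, and the projection is non-expansive. So the squared distance between the runs grows by at most $2\alpha^2\eta_+^2$. At a step with $i_t=i$, the distance grows by at most $2\alpha L$.

The bound for all iterates follows by induction, using $\sqrt{(u+v)^2+w}\le\sqrt{u^2+w}+v$ for $u,v,w\ge0$. It passes to averages.

**The Euclidean case.** Here $\|x_2\|_2=\epsilon$ and $\xi=\|\xi\|_2\,x_2/\epsilon$. Also
$$2\langle x_2,x_2-x_1\rangle=\lambda^2+\epsilon^2-\|x_1\|_2^2\ge\lambda^2 .$$
Thus $\langle\xi,x_2-x_1\rangle\ge G\lambda^2/(2\epsilon)$, and Part 1 holds with $r=0$ and with $M$ replaced by $M'=G/\epsilon-M$. For $\beta'=\beta/(1-\kappa)$ we have $\beta'\ge\beta$ and $\beta'M'=\beta M/\kappa\ge L_x^2$. The proofs of Parts 2 and 3 now apply with $\beta'$ and $M'$. ∎

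### A.2 Proof of Theorem 5.1

The bound on $\mathcal E_{gen}$ follows from (3.1), Lemma 4.1(3) and $\sum_iN_i=T$.

By optimality of $\theta^*$ and the sum rule, there are $s_z\in\partial h(\theta^*,z)$ whose mean $\bar s$ satisfies $\langle\bar s,\theta-\theta^*\rangle\ge0$ on $W$. Put
$$B_z(\theta)=h(\theta,z)-h(\theta^*,z)-\langle s_z,\theta-\theta^*\rangle .$$
This function is convex, nonnegative and $2L$-Lipschitz. Let $B_{\mathcal D}$ and $B_S$ be its population and empirical means.

Suppose $\theta,\theta'\in W$ and $\|\theta-\theta'\|\le2\Delta_+$. By convexity and Lemma 4.1(2),
$$B_z(\theta)\le B_z(\theta')+2\Delta_+\sqrt{4\beta B_z(\theta)+2\eta_+^2}\le B_z(\theta')+\tfrac12B_z(\theta)+8\beta\Delta_+^2+2\sqrt2\,\eta_+\Delta_+ .$$
We also have $B_z(\theta)\le B_z(\theta')+4L\Delta_+$. Together these give
$$B_z(\theta)\le2B_z(\theta')+V,\qquad V=16\min\{L\Delta_+,\beta\Delta_+^2+\eta_+\Delta_+\}.$$

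By Lemma 4.1(3) and the diameter of $W$, the outputs on $S$ and $S^{(i)}$ are within $2\Delta_++2L\alpha N_i$ of each other. Choose $\theta'$ on the segment between them, within $2\Delta_+$ of the first and within $2L\alpha N_i$ of the second. Then
$$B_{z_i'}(\hat\theta(S))\le2B_{z_i'}(\hat\theta(S^{(i)}))+8L^2\alpha N_i+V .$$
Take expectations, exchange $z_i$ and $z_i'$ on the right, and average over $i$:
$$\mathbb EB_{\mathcal D}(\hat\theta)\le2\,\mathbb EB_S(\hat\theta)+8L^2\alpha T/n+V.\tag{A.2}$$

Let $\hat s=\frac1n\sum_is_{z_i}$, so that $\mathbb E\|\hat s-\bar s\|\le L/\sqrt n$. Let $Y=\mathbb E\langle\bar s,\hat\theta-\theta^*\rangle\ge0$. Then $\mathcal E_{exc}=\mathbb EB_{\mathcal D}(\hat\theta)+Y$, and
$$\mathbb EB_S(\hat\theta)+Y=\mathcal E_{opt}+\mathbb E\langle\bar s-\hat s,\hat\theta-\theta^*\rangle\le\mathcal E_{opt}+2LD/\sqrt n .$$
Combining this with (A.2) and $Y\le2Y$ proves the theorem. The Euclidean statement uses the last part of Lemma 4.1. ∎

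### A.3 Proof of Lemma 5.1

We first turn a flat chord into an exact tie between two attacks.

**Lemma A.1.** If $\eta_->0$, there are $r_0\in(0,\epsilon]$ and $\vartheta\in(0,1]$ with $\sqrt\vartheta L_xr_0\ge\eta_-/32$, a linear functional $f$ with $\|f\|_*\le1$, and a function $\Lambda:\mathbb R^k\to\mathbb R$, such that:

1. $\nabla\Lambda$ is $(1-\vartheta)M$-Lipschitz;
2. $\|\nabla\Lambda\|_*\ge G$ at every maximizer of $\Lambda$ over $\{\|x\|_X\le\epsilon\}$;
3. there are maximizers $x_-,x_+$ with $f(x_-)\le-r_0$ and $f(x_+)\ge r_0$.

*Proof.* We give two constructions.

*Construction for $\kappa>1$.* Take any $f$ with $\|f\|_*=1$, and let $\Lambda=Gf^2/(2\epsilon)$. All three properties hold with $r_0=\epsilon$ and $\vartheta=1-1/\kappa$. This proves the lemma when the second entry attains the maximum in the definition of $\eta_-$. It also proves the lemma when $\kappa>2$, because then $\vartheta\ge1/2$ and $\eta_-\le2L_x\epsilon$.

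*Construction for $\kappa\le2$ and $t=\rho_X(\kappa/1024)>0$.* Take a $(\kappa/1024)$-flat chord $x_1,x_2$ of length $t$, with midpoint $\bar x$. Then
$$\delta:=1-\|\bar x\|_X\le\kappa t^2/1024\le t/4 .$$
Choose functionals $e,f_0$ of dual norm one with $e(\bar x)=\|\bar x\|_X$ and $f_0(x_2-x_1)=t$. Both $e(x_1)$ and $e(x_2)$ lie in $[1-2\delta,1]$. Set
$$f=\tfrac12\Big(f_0-\frac{f_0(\bar x)}{\|\bar x\|_X}\,e\Big).$$
Then $\|f\|_*\le1$, $f(\bar x)=0$ and $f(x_2-x_1)\ge(t-2\delta)/2\ge t/4$. Hence $f(x_2)=-f(x_1)\ge t/8$.

Let $r_0=\epsilon t/16$ and $\vartheta=1/2$. For $\lambda\in\mathbb R$ define
$$\Lambda_\lambda=Ge+\tfrac M4f^2+\lambda f .$$
Its gradient is $M/2$-Lipschitz. Since $\langle\nabla\Lambda_\lambda(x),\bar x\rangle=G\|\bar x\|_X$, the gradient has dual norm at least $G$ everywhere.

On the part of the ball where $|f|\le r_0$,
$$\Lambda_\lambda\le G\epsilon+Mr_0^2/4+|\lambda|r_0 .$$
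At one of the points $\epsilon x_1,\epsilon x_2$,
$$\Lambda_\lambda\ge G\epsilon(1-2\delta)+Mr_0^2+2|\lambda|r_0 .$$
Since $2G\epsilon\delta\le Mr_0^2/2$, no maximizer has $|f|\le r_0$.

Let $V_\pm(\lambda)$ be the maximum of $\Lambda_\lambda$ over the part of the ball where $\pm f\ge r_0$. The difference $V_+-V_-$ is continuous and tends to $\pm\infty$ as $\lambda\to\pm\infty$. Take $\Lambda=\Lambda_\lambda$ at a zero of this difference. ∎

We now prove Lemma 5.1. Note that $\nu\le\sqrt\vartheta L_xr_0/8\le L/8$.

Let $\chi_0:\mathbb R\to[0,1]$ be the $C^1$ piecewise quadratic step that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\chi_0'|\le2$ and $\chi_0'$ being $4$-Lipschitz. Put $\chi(x)=\chi_0(f(x)/r_0)$.

With $H=\operatorname{Hub}_{\beta/16,\nu}$ and $\varphi=\varphi_y(\theta)$, define
$$g_0=H(\varphi),\qquad g_1=\nu\varphi+H(-\varphi).$$
Both functions are convex, $2\nu$-Lipschitz and $\beta/4$-smooth in $\theta$. Their difference is
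$$g_1-g_0=\operatorname{sign}(\varphi)\big(\nu|\varphi|-H(|\varphi|)\big).$$
It has the sign of $\varphi$, is at most $8\nu^2/\beta$ in absolute value, and is $2\nu$-Lipschitz in $\theta$. In particular $\max\{g_0,g_1\}=\nu[\varphi]_+$.

Define
$$g(\theta,x,y)=F_y(\theta)+\Lambda(x)+(1-\chi(x))\,g_0+\chi(x)\,g_1 .$$
This loss is convex, $L$-Lipschitz and $\beta$-smooth in $\theta$. Its $\theta$-gradient is Lipschitz in $x$ with constant $4\nu/r_0\le L_x$. Its $x$-gradient is Lipschitz in $x$ with constant
$$(1-\vartheta)M+\frac{32\nu^2}{\beta r_0^2}\le(1-\vartheta)M+\frac{\vartheta L_x^2}{2\beta}\le M .$$

On the ball, $g\le F_y+\max\Lambda+\nu[\varphi]_+$, with equality at $x_+$ or at $x_-$. This gives the formula for $h$.

It also shows that every attack $x'$ maximizes $\Lambda$, and that $\chi(x')=\mathbf 1\{\varphi>0\}$ whenever $\varphi\ne0$. So either $g_1=g_0$, or $x'$ is a global extremum of $\chi$. In both cases $\nabla_xg=\nabla\Lambda$ at $x'$, and Assumption 4.2 holds. ∎

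We record two more facts about this loss. If $\varphi_y(\theta)\neq0$, every attack gives the gradient $\nabla F_y+\nu\mathbf 1\{\varphi_y>0\}\nabla\varphi_y$. Since $\chi(0)=0$, the standard loss is $F_y+H(\varphi_y)$ up to a constant.

### A.4 Proof of Theorem 5.3

**Labels and parameters.** Set
$$q=\lfloor2^{-18}n\rfloor,\quad \ell=16q,\quad m=96\ell,\quad a=\alpha\nu,\quad K=\Big\lfloor\tfrac1{32}\sqrt{T/m}\Big\rfloor .$$
Then $q\ge2^{-19}n$ and $m\le n/128$. Since $T\ge8n$, we have $K\ge1$, and so
$$\frac{\Delta}{64\sqrt{96}}\le aK\sqrt\ell\le\frac\Delta{32\sqrt{96}} .\tag{A.3}$$

A label is $y=(\iota,j,o)$. The *tag* $\iota$ takes each value in $[q]$ with probability $1/n$, and is $0$ otherwise. The *gate* $(j,o)$ is uniform on $[m]\times\{0,1,2\}$ and independent of the tag.

The parameter is $\theta=(v,w,u)\in\mathbb R^{q+1}\times\mathbb R^m\times\mathbb R^m$, so $d\le n$. We call $(w_j,u_j)$ *cell* $j$.

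**A code.** There are sets $C_I\subseteq[m]$, indexed by $I\subseteq[q]$, with
$$|C_I|=\ell,\qquad|C_I\cap C_J|\le\ell/16\quad\text{for }I\ne J.$$
Indeed, a uniform word in $[96]^\ell$ agrees with a fixed word in at least $q$ places with probability at most $\binom\ell q96^{-q}\le(16e/96)^q<2^{-q}$. So we can greedily choose $2^q$ words that pairwise agree in fewer than $q$ places. Identify each word with its graph in $[\ell]\times[96]\cong[m]$.

**Step 1: recording the sample with a smooth loss.**

**Lemma A.2.** Let $\zeta_0>0$. For every sufficiently small $\sigma>0$ there are convex, $\zeta_0$-Lipschitz and $\zeta_0$-smooth functions $P_0,\dots,P_q$ of $(v,w)$ with the following property. Take any tags $\iota_t$ and any $w^t$ with $\|w^t\|\le D$. Let $v^0=0$ and $v^{t+1}=v^t-\alpha\nabla_vP_{\iota_t}(v^t,w^t)$. Then $\|v^t\|\le D/2$ for all $t$, and
$$\alpha\nabla_wP_{\iota_t}(v^t,w^t)=\begin{cases}\sigma\mathbf 1_{C_I},&t=N,\\0,&t\ne N,\end{cases}\qquad I=\{\iota_0,\dots,\iota_{N-1}\}\setminus\{0\}.$$

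*Proof.* Let $R=D/(8\sqrt{q+1})$ and $\Psi(s)=\operatorname{Hub}_{1/R,1}(2R-s)$. Then $\Psi'=-1$ on $(-\infty,R]$ and $\Psi'=0$ on $[2R,\infty)$. Choose $b>0$ so small that $b(N+2)\le R$ and $(b/\alpha)\Psi$ is $\zeta_0/2$-Lipschitz and $\zeta_0/2$-smooth. Write $\tilde v=v/b$ and $\Gamma=8(N+1)^2$.

Consider the count vectors $\pi\in\mathbb Z_{\ge0}^{q+1}$ of total at most $N$. If the total is $N$, let $p_\pi=\mathbf 1_{C_I}$ with $I=\{\iota\ge1:\pi_\iota>0\}$. Otherwise let $p_\pi=0$. Define the affine functions
$$A_\pi(v,w)=2\langle\pi,\tilde v\rangle-\|\pi\|^2+\Gamma\Big(N+\frac12-\sum_\iota\tilde v_\iota\Big)+\frac{\langle p_\pi,w\rangle}{8D\sqrt m},$$
and let $Q=\max\{0,\max_\pi A_\pi\}$. The first two terms of $A_\pi$ equal $\|\tilde v\|^2-\|\tilde v-\pi\|^2$. For $\|w\|\le D$ the last term is at most $1/8$ in absolute value. This gives two facts for such $w$.

- **(a)** Suppose $\|\tilde v-\pi\|_1\le1/8$. Then $A_\pi-A_{\pi'}\ge\frac{49}{64}-\frac1{64}-\frac14=\frac12$ for all $\pi'\ne\pi$, and $A_\pi\ge\frac38\Gamma-\frac1{64}-\frac18\ge\frac12$.
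- **(b)** Suppose $\tilde v\ge0$ and $\Sigma=\sum_\iota\tilde v_\iota\ge N+1$. Then $A_\pi\le2N\Sigma+\Gamma(N+\frac12-\Sigma)+\frac18\le-\frac12$ for all $\pi$.

Let $\tilde Q$ be the convolution of $Q$ with a smooth probability density supported on a small ball around $0$. It is convex and Lipschitz, and its gradient is Lipschitz. In (a) and (b), one of finitely many affine pieces wins by a margin of $1/2$. So if the ball is small enough, $\nabla\tilde Q=\nabla A_\pi$ at all points in (a), and $\nabla\tilde Q=0$ at all points in (b).

Define
$$P_\iota(v,w)=\frac b\alpha\Psi(v_\iota)+\mu\tilde Q(v,w),\qquad\mu=\frac{8D\sqrt m\,\sigma}\alpha .$$
For small $\sigma$, this function is $\zeta_0$-Lipschitz and $\zeta_0$-smooth, and $\alpha\mu(q+1)\Gamma/b^2\le1/(8(N+1))$.

Each coordinate of $\nabla_vA_\pi$ lies in $[-\Gamma/b,0]$. A step from a point in (a) therefore adds two vectors to $\tilde v$: the unit vector of coordinate $\iota_t$, and a nonnegative vector of $\ell_1$ norm at most $1/(8(N+1))$.

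Let $\pi^t$ count $\iota_0,\dots,\iota_{t-1}$. By induction, $\tilde v^t-\pi^t$ is nonnegative with $\ell_1$ norm at most $t/(8(N+1))$ for all $t\le N+1$. So (a) holds with $\pi=\pi^t$ for $t\le N$, and (b) holds at $t=N+1$.

After that only $\Psi$ acts. The coordinates of $v$ do not decrease, so (b) continues to hold. They never exceed $2R+b\le3R$, so $\|v^t\|\le D/2$. The formula for $\nabla_wP$ follows from (a), (b) and the choice of $\mu$. ∎

**Step 2: amplifying with hinges.** Let $\gamma=1/(4K)$ and take $\sigma<\gamma^2a$. For a label with gate $(j,o)$, let $\varphi_y=\varphi_{j,o}$, where
$$\varphi_{j,0}=-\frac{w_j}2-u_j-\frac\sigma4,\qquad\varphi_{j,1}=w_j-\gamma u_j-\frac a4,\qquad\varphi_{j,2}=-w_j-\gamma u_j-\frac a4 .$$
A gate *fires* when it is drawn while its value is positive. Gates $0$, $1$ and $2$ then move cell $j$ by $a(\frac12,1)$, $a(-1,\gamma)$ and $a(1,\gamma)$, respectively.

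**Lemma A.3.** Suppose only the gates act on a cell. If the cell starts at $(0,0)$, it never moves. If it starts at $(-\sigma,0)$, exactly one gate is positive at each time until the cell stops. It stops after at most $4K^2$ firings, with $u_j=aK$. In both cases $0\le u_j\le aK$ and $|w_j|\le a$ throughout, and all gate values are nonzero and at most $a/4$.

*Proof.* At $(0,0)$ all three values are negative. At $(-\sigma,0)$ only $\varphi_{j,0}=\sigma/4$ is positive.

Let $p^*=4K(K-1)$. This number is even and satisfies $\gamma^2p^*=\frac14-\gamma$. We claim that after gate $0$ has fired, followed by $p\le p^*$ further firings, the cell is at
$$\big((-1)^pa/2-\sigma,\ a(1+p\gamma)\big).$$
This holds for $p=0$. At such a point, $\varphi_{j,0}\le a/4+\sigma/2-a<0$. The other two gates are as follows.

- For even $p$, $\varphi_{j,1}=a\gamma^2(p^*-p)-\sigma$ and $\varphi_{j,2}<0$.
- For odd $p$, $\varphi_{j,2}=a\gamma^2(p^*-p)+\sigma$ and $\varphi_{j,1}<0$.

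So for $p<p^*$ exactly one gate is positive. Its value is at most $a(\frac14-\gamma)+\sigma\le a/4$, and firing it leads to the point with index $p+1$. At $p=p^*$ all gates are negative and $u_j=aK$. ∎

**Step 3: penalizing unseen tags.** Let $\mathrm{Box}_J$ be the set of $u\in[0,aK]^m$ supported on $C_J$. For $\iota\in[q]$ let
$$\mathcal K_\iota=\operatorname{conv}\bigcup_{J\ni\iota}\mathrm{Box}_J,\qquad \Phi_\iota(u)=\operatorname{Hub}_{\beta/2,L/2}\big(\operatorname{dist}(u,\mathcal K_\iota)\big),$$
and let $\Phi_0=0$. The function $\Phi_\iota$ is a Moreau envelope of $\frac L2\operatorname{dist}(\cdot,\mathcal K_\iota)$. It is therefore convex, $L/2$-Lipschitz and $\beta/2$-smooth. Its value and gradient vanish on $\mathcal K_\iota$.

Take $\zeta_0\le\min\{L,\beta\}/4$ and define
$$F_y(\theta)=P_\iota(v,w)+\Phi_\iota(u).$$
The functions $F_y$ and $\varphi_y$ have the regularity required in Lemma 5.1.

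**Step 4: the trajectory.** Let $I$ be the set of nonzero tags in $S$. Let $E$ be the event that every training index is used in the first $N$ steps. For permutations $E$ always holds. With replacement, $\Pr(E^c)\le ne^{-N/n}\le1/n$.

Up to time $N$ we have $w=u=0$. Indeed, at that point all gates are negative, $0\in\mathcal K_\iota$ for every $\iota$, and $\nabla_wP_\iota=0$ before step $N$. On $E$, step $N$ sets $w=-\sigma\mathbf 1_{C_I}$.

From then on only the gates move $(w,u)$. To see this by induction, note that Lemma A.3 keeps $u$ in $\mathrm{Box}_I$. This box lies in $\mathcal K_\iota$ for every $\iota\in I$, so $\nabla\Phi_\iota=0$ on every training example. By (A.3), $\|(w,u)\|\le2aK\sqrt\ell\le D/2$. So the projection is never active, and Lemma A.2 continues to apply.

**Step 5: enough cells finish in time.** A given gate has probability $\omega=1/(3m)$. Consider $b_0=24m\le n$ consecutive steps. The gate is absent from them with probability at most $e^{-\omega b_0/2}=e^{-4}$, for the following reasons.

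- With permutations, these steps meet at most two epochs, so they use at least $b_0/2$ distinct indices.
- With replacement, let $Z\sim\mathrm{Bin}(n,\omega)$ count the training examples with this gate. The probability of absence is
$$\mathbb E(1-Z/n)^{b_0}\le\mathbb Ee^{-b_0Z/n}\le\exp\big(-n\omega(1-e^{-b_0/n})\big)\le e^{-\omega b_0/2}.$$

There are at least $T/4\ge8K^2b_0$ steps with $N<t<\lfloor T/2\rfloor$. Fix $8K^2$ disjoint blocks of $b_0$ consecutive steps among them. Call a block *good* for $j$ if it contains all three gates of cell $j$. A block fails to be good with probability at most $3e^{-4}<1/16$.

Call $j$ *fast* if it has at least $4K^2$ good blocks. By Markov's inequality, $j$ is not fast with probability at most $1/8$. On $E$, an unfinished cell in $C_I$ fires at least once in each good block. Hence every fast $j\in C_I$ has $u_j^t=aK$ for all $t\ge\lfloor T/2\rfloor$.

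The event $E$ and the set of fast cells depend only on the gates and the indices, so they are independent of $I$. By Markov's inequality again, given $I$, more than half of $C_I$ fails to be fast with probability at most $1/4$. So, given $I$, with probability at least $1/2$ the event $E$ holds and at least half of $C_I$ is fast.

Both outputs put weight at least $1/2$ on times $t\ge\lfloor T/2\rfloor$. On this event their $u$-component therefore satisfies
$$\langle\mathbf 1_{C_I},\hat u\rangle\ge aK\ell/4 .$$

**Step 6: the test risk.** Let $\iota\in[q]\setminus I$. Every $J\ni\iota$ differs from $I$, so $\langle\mathbf 1_{C_I},u\rangle\le aK\ell/16$ on $\mathcal K_\iota$. On the event of Step 5, (A.3) gives
$$\operatorname{dist}(\hat u,\mathcal K_\iota)\ge\tfrac3{16}aK\sqrt\ell\ge2^{-12}\Delta .$$

The hinges and the $\Phi_\iota$ are nonnegative and vanish at $\theta=0$. Each $P_\iota$ changes by at most $\zeta_0D$ between $0$ and $\hat\theta$. Also $\mathbb E|[q]\setminus I|=q(1-1/n)^n\ge q/4$. Therefore
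$$\mathcal E_{exc}\ge\mathbb ER_{\mathcal D}(\hat\theta)-R_{\mathcal D}(0)\ge\frac q{8n}\operatorname{Hub}_{\beta/2,L/2}(2^{-12}\Delta)-\zeta_0D .$$
Finally, $q/n\ge2^{-19}$ and $\operatorname{Hub}_{\beta/2,L/2}(s)\ge\frac14\min\{Ls,\beta s^2\}$ for $s\ge0$. Taking $\zeta_0$ small completes the proof. ∎

### A.5 Proof of Theorem 5.2

If $\eta_-=0$, take $g=Gf(x)$ for a linear $f$ with $\|f\|_*=1$. All claims are then trivial.

Otherwise let $\nu=\min\{\eta_-/256,\ D/(\alpha\sqrt T)\}$, so that $\Delta=\nu\alpha\sqrt T\ge\Delta_-/256$. Apply Lemma 5.1 to the problem built in A.4. No gate value is zero up to time $N$, or at any time on $E$. So for every choice among tied attacks, adversarial training follows the trajectory of Step 4.

**Part 1.** Steps 5 and 6 use the trajectory only on $E$, so they give the claim.

**Part 2.** For $t\le N$ we have $w=u=0$. There the hinges and the $\Phi_\iota$ take their minimum value $0$. The excess risk is thus at most $2\zeta_0D$.

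**Part 3.** On $E$, each $\Phi_\iota$ in the training loss vanishes along the trajectory, and each hinge is at most $\nu a/4=\alpha\nu^2/4$. Hence $R_S(\theta^t)-\min_WR_S\le\alpha\nu^2/4+2\zeta_0D$.

**Part 4.** The standard loss is $P_\iota+\Phi_\iota+H(\varphi_y)$ up to a constant. As before, $w=u=0$ up to time $N$, and step $N$ moves $w$ by at most $\sigma\sqrt m$.

Each later update of $(w,u)$ is a gradient step on a convex $\beta$-smooth function that is minimized at $0$. Since $\alpha\le1/\beta$, such a step does not increase $\|(w,u)\|$. For small $\sigma$ the projection stays inactive. The standard excess risk is therefore at most $L\sigma\sqrt m+2\zeta_0D$ at all times.

Choosing first $\zeta_0$ and then $\sigma$ small enough gives all four parts. ∎

### A.6 Proof of Theorem 5.4

Let $x_1,x_2$ be the points used at $\theta_1,\theta_2$ for the same example. Let $\xi_1,\xi_2$ be their input gradients, and put $\lambda=\|x_1-x_2\|_X$.

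By Assumption 4.1, the function $g(\theta_1,\cdot)-g(\theta_2,\cdot)$ is $L_x\|\theta_1-\theta_2\|$-Lipschitz. Hence
$$\|\xi_1-\xi_2\|_*\le M\lambda+L_x\|\theta_1-\theta_2\| .$$
The derivation of (A.1) used only stationarity and the lower bound $G$. If $\lambda>r$, apply it at both points and add:
$$2M\lambda^2\le\langle\xi_2-\xi_1,x_2-x_1\rangle\le M\lambda^2+L_x\|\theta_1-\theta_2\|\lambda .$$
So in all cases $\lambda\le r+(L_x/M)\|\theta_1-\theta_2\|$. Since $L_x^2/M\le\beta$, the two parameter gradients differ by at most $2\beta\|\theta_1-\theta_2\|+\eta_+$.

Let $\bar\delta_t=\frac1n\sum_i\|\theta^t(S)-\theta^t(S^{(i)})\|$. At each step only one index $i$ involves different examples, so
$$\bar\delta_t\le(1+2\beta\alpha_t)\bar\delta_{t-1}+\alpha_t(\eta_++2L/n).$$
Solve this recursion from $\bar\delta_0=0$ and apply (3.1). ∎

### A.7 Proofs for Section 6

**Theorem 6.1.** For large $n$ we have $\alpha\le1/\beta$ and $T_n\ge8N$. The right side of (4.1) tends to zero, and so do $LD/\sqrt n$ and $L^2\alpha T_n/n=L^2\tau\sqrt{T_n}/n$. The displayed bounds now follow from Theorems 5.1 and 5.2.

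If $\kappa<2C_X$, then $\rho_X(\kappa/2)=0$ and so $\eta_+=0$. If $\kappa>1024\,C_X$ or $\kappa>1$, then $\eta_->0$. For $\ell_2$ with $\kappa<1$, eventually $\alpha\le(1-\kappa)/\beta$, and the last part of Theorem 5.1 applies. ∎

**Corollary 6.1.** The unit spheres of $\ell_1$ and $\ell_\infty$ contain the segments $[e_1,e_2]$ and $[e_1-e_2,e_1+e_2]$, respectively. Each has length $2$, which proves Part 1.

For $2<p<\infty$, Clarkson's inequality (Clarkson, 1936) gives
$$\delta_X(t)=1-(1-(t/2)^p)^{1/p},$$
attained by a chord in the first two coordinates. This value lies between $(t/2)^p/p$ and $(t/2)^p$. Solving $\delta_X(t)\le\kappa t^2$ gives Part 2.

For $1<p\le2$, Ball et al. (1994) show that points $x_1,x_2$ of the unit ball satisfy
$$\Big\|\frac{x_1+x_2}2\Big\|_p^2+(p-1)\Big\|\frac{x_1-x_2}2\Big\|_p^2\le1 .$$
Hence $\delta_X(t)\ge(p-1)t^2/8$. The unit vectors proportional to $(1+s,1-s)$ and $(1-s,1+s)$ attain this constant as $s\to0$. ∎

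**Corollary 6.2.** For $p=1+1/\ln k$ we have $\|x\|_p\le\|x\|_1\le k^{1-1/p}\|x\|_p\le e\|x\|_p$ and $2C_X=1/(4\ln k)$. This proves Part 1.

For Part 2 we use a pigeonhole argument in the style of James (1964). Let $m_j$ be the largest $X$-norm of a vector $\pm e_1\pm\dots\pm e_j$. Every $m_j$ lies in $[1/A,1]$. So for some $j<k$,
$$m_j/m_{j+1}\ge A^{-1/(k-1)}\ge1-\frac{\ln A}{k-1}.$$
Let $x$ attain $m_j$. The points $(x\pm e_{j+1})/m_{j+1}$ lie in the unit ball and are at distance at least $2/A$. Their midpoint has norm $m_j/m_{j+1}$. They form a $(\kappa/1024)$-flat chord once $\kappa\ge256A^2\ln A/(k-1)$, and then $\eta_-\ge2L_x\epsilon/A$. ∎
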